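\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{The rate of accelerated coordinate descent under a quadratic error bound
and an arbitrary restart rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the accelerated proximal coordinate descent method APPROX when it is
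restarted, fully or partially, by an arbitrary rule that may look at the whole
past of the run. Suppose that the convex objective satisfies a global quadratic
error bound with constant $\mu\le 1$, and that each coordinate is sampled with
probability $p$. Our main result is that an iteration with momentum parameter
$\theta$ contributes $\min(\theta,\mu p^2/\theta)$ to the exponent of the
convergence rate. Up to absolute constants, every rule achieves this exponent,
and for $\mu\le 1/16$ there is one problem on which no rule does better. Neither
strong convexity nor uniqueness of the minimizer is needed. If the error bound is
only local, the same rate holds almost surely. Linear convergence in expectation
can then fail, already on a Lasso problem in three variables, but it is recovered
for every restart period by comparing function values at the restarts. These
results answer questions of Fercoq and Qu. We also extend the upper bound to APCG
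with a misspecified strong convexity parameter and, when restarts are not too
frequent, to a loopless variance reduced method.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The subject of this paper is the minimization of
\[
F(x)=f(x)+\psi(x),\qquad x\in\R^n,
\]
where $f$ is smooth and convex, and $\psi$ is convex and separable. Randomized
coordinate descent solves such problems using a few partial derivatives per
iteration. It was accelerated in~\cite{Nes12,LS13} for $\psi=0$, and for general
$\psi$ by the methods APPROX~\cite{FR15} and APCG~\cite{LLX15}.

Many objectives grow quadratically away from their solution set without being
strongly convex~\cite{NNG19}. An accelerated method benefits from this growth if
its momentum is kept in check, either by restarts or by an estimate of the growth
constant $\mu$. Since $\mu$ is rarely known, it is natural to decide during the
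run: one restarts when a test fires~\cite{OC15}, or one revises the estimate on
line.

For the full gradient method, much is known about such decisions. Function values
never exceed their initial value, so that a restart cannot undo past progress;
see for instance~\cite{GB14,FQ19}. Every fixed period gives a linear rate under a
local error bound~\cite{FQ19}. Constant momentum has been analysed under quadratic
growth without uniqueness of the minimizer~\cite{ADLR24}. On strongly convex
functions, on-line estimates of $\mu$ can be used while retaining the rate of
gradient descent~\cite{BTA20,CLW25}. There are also specially designed
parameter-free schemes, see~\cite{WG26,JTZ26} and their references.

The coordinate case is harder because the guarantees hold in expectation. The
iterates can leave the region where the error bound is valid. Moreover, a restart
time that depends on the run is correlated with the sampling noise, so a bound at
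a fixed time cannot be applied to it. The closest work to ours is that of Fercoq
and Qu~\cite{FQ18}, following~\cite{FQ16}. They avoid the second difficulty by
fixing all periods in advance. Under a local error bound, they prove a linear rate
for long enough periods, and a nearly linear rate for a schedule that does not
depend on $\mu$. Both results use a safeguard, which discards any run that
increases $F$. They obtain a linear rate for short periods when $F$ is strongly
convex. Four points are left open in~\cite{FQ18}: restarts at data-dependent times
(Section~2.3), the need for the safeguard (Remark~3), short periods without a
unique minimizer (Remark~4), and short periods for other randomized methods
(Remark~6).

\subsection{Contributions}

We analyse all restart rules at once. Before each iteration, the rule chooses the
fraction $\zeta_k\in[0,1]$ of the momentum to be kept, using any information on
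the past. The value $1$ continues APPROX, the value $0$ restarts it, and
intermediate values play the role of a time-varying strong convexity estimate. Let
$\theta_k$ be the resulting momentum parameter, let $p$ be the probability that a
given coordinate is sampled, and put
\begin{equation}\label{eq:Lambda}
\delta_k=F(x_k)-F^*,\qquad
\Lambda_k(\mu)=\sum_{j=0}^{k-1}\min\Big(\theta_j,\frac{\mu p^2}{\theta_j}\Big).
\end{equation}
The results fall into three groups.
\begin{enumerate}
\item If the quadratic error bound holds on $\dom\psi$ with constant $\mu\le1$,
then every rule satisfies
\[
\Exp\big[e^{\Lambda_k(\mu)/9}\,\delta_k\big]\le\tfrac32\,\delta_0 .
\]
For each $\mu\le1/16$ there is such a problem on which every rule satisfies
\[
\Exp\big[e^{20\Lambda_k(\mu)}\,\delta_k\big]\ge\delta_0 .
\]
Thus, up to constants, the worst-case exponent is determined by the time spent at
each value of the momentum parameter. The order of these values, and the way in
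which they were chosen, do not matter.

\item If the error bound is local, every rule still satisfies
$\delta_k=O(e^{-\Lambda_k(\mu)/9})$ almost surely. However, on a Lasso problem in
three variables, $\Exp[\delta_k]$ decreases at best polynomially for every fixed
period $K\ge175$. So the answer to~\cite[Remark~3]{FQ18} is negative. With the
safeguard, we prove a contraction for every choice of periods, including short
and data-dependent ones.

\item The upper bound extends to APCG run with any estimate
$\hat\mu\in(0,1/2]$, which may exceed $\mu$. Under the global error bound, it also
extends to a loopless accelerated variance reduced method, provided that runs last
at least about one epoch.
\end{enumerate}

The main tool is an energy for APPROX that decreases in conditional expectation at
every iteration, whatever the rule does. It is a randomized counterpart of the sum
of potential and kinetic energy used for FISTA~\cite{CD15}. We add it to a multiple
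of the usual potential, as is commonly done for heavy ball
dynamics~\cite{ADLR24}. We do not construct a rule that finds the best momentum
without knowing $\mu$. Our lower bound concerns this family of methods and is not
an oracle bound. We have not optimized the constants.

Section~\ref{sec:setup} defines the algorithm and proves the energy inequality.
Section~\ref{sec:global} contains the matching upper and lower bounds.
Section~\ref{sec:local} deals with the local error bound, and
Section~\ref{sec:ext} with the two other methods.

\section{Problem, assumptions and algorithm}\label{sec:setup}

\subsection{Problem and error bounds}

Let $f:\R^n\to\R$ be convex and differentiable, and let
$\psi(x)=\sum_{i=1}^n\psi^i(x^i)$ with each $\psi^i$ proper, closed and convex. We
suppose that the set $\cX^*$ of minimizers of $F=f+\psi$ is nonempty, and we write
$F^*$ for the minimum. For a positive vector $v$, let
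$\ve{x}{y}_v=\sum_i v_ix^iy^i$, with associated norm $\norm{\cdot}_v$ and distance
$\dist_v$. Put
\[
\delta(x)=F(x)-F^*,\qquad D(x)=\tfrac12\dist_v(x,\cX^*)^2 .
\]
The function $D$ is convex. The initial point $x_0\in\dom\psi$ is fixed, and
$\delta_0=\delta(x_0)>0$.

Let $\hat S$ be a random subset of $\{1,\dots,n\}$ with $\Prob(i\in\hat S)=p>0$ for
all $i$. In the notation of~\cite{FQ18}, $p=\tau/n$. We write $h_{[S]}$ for the
vector that agrees with $h$ on $S$ and vanishes elsewhere. The following standard
condition~\cite{RT16} is in force for all the coordinate methods below. When a
single coordinate is sampled, it holds with $v$ equal to the vector of
coordinatewise Lipschitz constants of $\nabla f$.

\begin{ass}[ESO]\label{ass:eso}
For all $x,h\in\R^n$,
$\ \Exp[f(x+h_{[\hat S]})]\le f(x)+p\big(\ve{\nabla f(x)}{h}+\frac12\norm{h}_v^2\big)$.
\end{ass}

We say that the error bound holds at $x$ with constant $\mu$ if
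\begin{equation}\label{eq:eb}
\delta(x)\ge\mu D(x).
\end{equation}
Since $\mu$ can be decreased, we always take $\mu\in(0,1]$.

\begin{ass}[Global error bound]\label{ass:global}
Inequality~\eqref{eq:eb} holds for all $x\in\dom\psi$.
\end{ass}

\begin{ass}[Local error bound]\label{ass:local}
Inequality~\eqref{eq:eb} holds for all $x$ such that $\delta(x)\le\delta_0$.
\end{ass}

Assumption~\ref{ass:global} covers strongly convex objectives and least squares
problems of any rank with bound constraints. Assumption~\ref{ass:local} also covers
the Lasso and $\ell_1$-regularized logistic regression; see~\cite{NNG19,FQ18}. By
\cite[Proposition~1]{FQ18}, Assumption~\ref{ass:local} implies, for every
$\rho\in(0,1]$,
\begin{equation}\label{eq:extend}
\delta(x)\ge\rho\mu D(x)\qquad\text{whenever }\delta(x)\le\delta_0/\rho .
\end{equation}

\subsection{APPROX with a restart rule}

Let $(\cF_k)$ be a filtration such that the sample $S_k$ is independent of $\cF_k$
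and is $\cF_{k+1}$-measurable, and write $\Exp_k=\Exp[\,\cdot\mid\cF_k]$. A
\emph{rule} is any sequence of $\cF_k$-measurable random variables
$\zeta_k\in[0,1]$. It may depend on the problem, on all past iterates and on
auxiliary random choices. It may not depend on samples that have not yet been
drawn.

\begin{algorithm}
\begin{algorithmic}
\STATE Set $z_0=x_0$ and $c_0=0$.
\FOR{$k\ge0$}
\STATE Get $\zeta_k\in[0,1]$ from the rule and set $\tilde z_k=x_k+\zeta_k(z_k-x_k)$.
\STATE Let $\theta_k\in(0,p]$ solve $p^2(1-\theta_k)/\theta_k^2=1-p+\zeta_kc_k$.
\STATE $\alpha_k=p/\theta_k$, \quad $c_{k+1}=\zeta_kc_k+p\alpha_k$
\STATE $y_k=(1-\theta_k)x_k+\theta_k\tilde z_k$
\STATE Draw $S_k\sim\hat S$. For $i\notin S_k$ set $z_{k+1}^i=\tilde z_k^i$, and for $i\in S_k$ set
\STATE \qquad $z_{k+1}^i=\arg\min_{t\in\R}\big\{\nabla_if(y_k)\,t+\frac{v_i}{2\alpha_k}(t-\tilde z_k^i)^2+\psi^i(t)\big\}$
\STATE $x_{k+1}=y_k+(z_{k+1}-\tilde z_k)/\alpha_k$
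\ENDFOR
\end{algorithmic}
\caption{APPROX with a restart rule}\label{alg:main}
\end{algorithm}

If $\zeta_k=1$ for all $k$, Algorithm~\ref{alg:main} is APPROX~\cite{FR15}. If
$\zeta_k=0$, then $\tilde z_k=x_k$ and $\theta_k=p$, so APPROX starts afresh from
$x_k$. We call a rule \emph{hard} if it takes only the values $0$ and $1$. Its
periods are denoted by $K_0,K_1,\dots$ and are assumed to be almost surely finite,
and we put $N_r=K_0+\dots+K_{r-1}$. Algorithm~2 of~\cite{FQ18} is the case of a hard
rule with deterministic periods.

\begin{lemma}\label{l:param}
Put $\alpha_{-1}=1$. For every rule and every $k\ge0$ we have $\alpha_k\ge1$ and
\begin{equation}\label{eq:P}
c_{k+1}=\alpha_k^2-1+p,\qquad
(1-\theta_k)\alpha_k^2\le 1-p+\zeta_kc_k,\qquad
\zeta_k(\alpha_{k-1}^2-1)\le\alpha_k^2-1 .
\end{equation}
Moreover, $\alpha_0=1$ and $\alpha_k\le\alpha_{k-1}+p$. If $k\ge1$ and $\zeta_k=1$,
then $\alpha_k\ge\alpha_{k-1}+p/2$ and $1-\theta_k=\alpha_{k-1}^2/\alpha_k^2$.
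\end{lemma}

The proof is in the appendix. Let $C(K)$ be the value of $c_K$ when no restart
takes place. The function $C$ is increasing, and Lemma~\ref{l:param} gives
\begin{equation}\label{eq:CK}
C(K)\ge p\sum_{j=0}^{K-1}\Big(1+\frac{jp}{2}\Big)\ge\max\Big(pK,\frac{p^2K^2}{4}\Big).
\end{equation}

\subsection{Two one-iteration inequalities}

Let $\bar z_{k+1}$ be the value that $z_{k+1}$ would take if all coordinates were
sampled. The vector $d_k=\bar z_{k+1}-\tilde z_k$ is $\cF_k$-measurable, and
$z_{k+1}-\tilde z_k=(d_k)_{[S_k]}$. Hence
\begin{equation}\label{eq:moments}
\Exp_k[z_{k+1}-\tilde z_k]=p\,d_k,\qquad
\Exp_k\big[\norm{z_{k+1}-\tilde z_k}_v^2\big]=p\norm{d_k}_v^2 .
\end{equation}

The first inequality is due to~\cite{FR15} in the absence of restarts. In the
appendix we show that it survives partial restarts.

\begin{proposition}\label{prop:basic}
The iterates $x_k$ and $z_k$ belong to $\dom\psi$. There are finite
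$\cF_k$-measurable variables $\hat\delta_k\ge\delta_k$, with
$\hat\delta_0=\delta_0$, such that for every $\cF_k$-measurable $u\in\dom\psi$,
\begin{equation}\label{eq:basic}
\Exp_k[\hat\delta_{k+1}]\le(1-\theta_k)\hat\delta_k+\theta_k\delta(u)
+\frac{1}{2\alpha_k^2}\Big(\norm{\tilde z_k-u}_v^2-\Exp_k\big[\norm{z_{k+1}-u}_v^2\big]\Big).
\end{equation}
\end{proposition}

The second inequality involves the kinetic energy
\[
Q_0=0,\qquad Q_k=\frac{\norm{z_k-x_k}_v^2}{2c_k}\quad(k\ge1).
\]
The choice of denominator matters. Unlike $\alpha_{k-1}^2$, the number $c_k$ is as
small as $p$ at the beginning of a run. This is what will allow us to treat
arbitrarily short periods.

\begin{proposition}[Energy inequality]\label{prop:energy}
Let $e_k=\tilde z_k-x_k$. For every rule and every $k\ge0$,
\begin{equation}\label{eq:energy}
\Exp_k[\hat\delta_{k+1}+Q_{k+1}]\le\hat\delta_k+\zeta_kQ_k-R_k,\qquad
R_k=\frac{p}{4\alpha_k^3}\max\Big(\norm{e_k+d_k}_v^2,\,(1-p)\norm{d_k}_v^2\Big).
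\end{equation}
\end{proposition}

\begin{proof}
We omit the index $k$ in $\alpha$, $e$ and $d$. Take $u=x_k$ in~\eqref{eq:basic}.
Since $\delta_k\le\hat\delta_k$, we get from~\eqref{eq:moments}
\[
\Exp_k[\hat\delta_{k+1}]\le\hat\delta_k-\frac{p}{2\alpha^2}\big(2\ve{e}{d}_v+\norm{d}_v^2\big).
\]
The updates give
\begin{equation}\label{eq:gap}
\alpha(z_{k+1}-x_{k+1})=(\alpha-p)e+(\alpha-1)d_{[S_k]},
\end{equation}
and therefore
\[
\Exp_k[Q_{k+1}]=\frac{(\alpha-p)^2\norm{e}_v^2+2p(\alpha-p)(\alpha-1)\ve{e}{d}_v
+p(\alpha-1)^2\norm{d}_v^2}{2\alpha^2c_{k+1}} .
\]
Add these two estimates and use $c_{k+1}=\alpha^2-1+p$. The result is
\[
\Exp_k[\hat\delta_{k+1}+Q_{k+1}]\le\hat\delta_k+\frac{\norm{e}_v^2}{2c_{k+1}}-\frac{p\,B}{2\alpha^2c_{k+1}},
\]
where
\begin{align*}
B&=(2\alpha-p)\norm{e}_v^2+2(\alpha-1+p\alpha)\ve{e}{d}_v+(2\alpha-2+p)\norm{d}_v^2\\
&=(\alpha-1+p\alpha)\norm{e+d}_v^2+(1-p)(\alpha+1)\norm{e}_v^2+(1-p)(\alpha-1)\norm{d}_v^2 .
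\end{align*}
Let $t=\alpha-1+p/2$. The second expression shows that $B\ge t\norm{e+d}_v^2$, and
also that
\[
B\ge(1-p)\big(p\norm{e+d}_v^2+p\norm{e}_v^2+(\alpha-1)\norm{d}_v^2\big)\ge(1-p)\,t\norm{d}_v^2 .
\]
As $2\alpha t-c_{k+1}=(\alpha-1)^2+p(\alpha-1)\ge0$, we obtain
$pB/(2\alpha^2c_{k+1})\ge R_k$.

It remains to check that $\norm{e}_v^2/(2c_{k+1})\le\zeta_kQ_k$. For $k=0$ both
sides vanish. For $k\ge1$ we have $e=\zeta_k(z_k-x_k)$, and the first and third
relations in~\eqref{eq:P} give $\zeta_kc_k\le c_{k+1}$.
\end{proof}

We shall often use two classical facts on a nonnegative supermartingale $(M_k)$
with deterministic $M_0>0$. First, $\Exp[M_T]\le M_0$ for every almost surely finite
stopping time $T$. Second, $\Prob(\sup_kM_k\ge M_0/\rho)\le\rho$ (Ville's
inequality). Applying them to $\hat\delta_k+Q_k$ gives a substitute for the
deterministic inequality $F(x_k)\le F(x_0)$. It requires no error bound.

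\begin{corollary}\label{cor:noblow}
For every rule, every almost surely finite stopping time $T$ and every
$\rho\in(0,1)$,
\[
\Exp[\delta_T]\le\delta_0,\qquad\Prob\Big(\sup_k\delta_k\ge\delta_0/\rho\Big)\le\rho .
\]
\end{corollary}

\section{Convergence rate of an arbitrary rule}\label{sec:global}

In this section we prove the two bounds announced in the introduction. We use the
elementary inequality
\begin{equation}\label{eq:cs}
\frac{(a+b)^2}{s+t}\le\frac{a^2}{s}+\frac{b^2}{t},\qquad s,t>0 .
\end{equation}

\subsection{Contraction for any rule}

For $\lambda>0$, put $\kappa=1+\lambda(1-p)$ and
\[
L_k=(\kappa+\lambda c_k)\hat\delta_k+Q_k+\lambda D(z_k),\qquad
V_k=\kappa\hat\delta_k+\lambda D(x_k).
\]
The quantity $V_k$ is obtained from $L_k$ by resetting $z_k$ to $x_k$ and $c_k$ to
$0$. The next lemma says that a partial restart is at least as good as a mixture of
continuing and restarting, and that a restart contracts.

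\begin{lemma}\label{l:contraction}
For every rule and every $\lambda>0$,
\begin{equation}\label{eq:mixture}
\Exp_k[L_{k+1}]\le\zeta_kL_k+(1-\zeta_k)V_k .
\end{equation}
Let $\lambda=\mu/2$ and $\sigma=\mu/8$. On the event that~\eqref{eq:eb} holds at
$x_k$, we have $L_k\ge(1+\sigma c_k)V_k$, and hence
\begin{equation}\label{eq:contraction}
\Exp_k[L_{k+1}]\le\frac{1+\sigma\zeta_kc_k}{1+\sigma c_k}\,L_k .
\end{equation}
\end{lemma}

\begin{proof}
In~\eqref{eq:basic}, take for $u$ the projection of $\tilde z_k$ onto $\cX^*$ in the
norm $\norm{\cdot}_v$, and multiply by $\alpha_k^2$. Using~\eqref{eq:P} and the
convexity of $D$, we get
\[
\Exp_k\big[(1-p+c_{k+1})\hat\delta_{k+1}+D(z_{k+1})\big]
\le(1-p+\zeta_kc_k)\hat\delta_k+\zeta_kD(z_k)+(1-\zeta_k)D(x_k).
\]
Multiplying by $\lambda$ and adding~\eqref{eq:energy} proves~\eqref{eq:mixture}.

Since $\dist_v(x_k,\cX^*)\le\norm{z_k-x_k}_v+\dist_v(z_k,\cX^*)$,
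inequality~\eqref{eq:cs} with $s=c_k$ and $t=1/\lambda$ yields
\begin{equation}\label{eq:transfer}
Q_k+\lambda D(z_k)\ge\frac{\lambda D(x_k)}{1+\lambda c_k}\ge\lambda(1-\lambda c_k)D(x_k).
\end{equation}
For $k=0$ this holds because $z_0=x_0$. If~\eqref{eq:eb} holds at $x_k$, then
$D(x_k)\le\hat\delta_k/\mu$, so
\begin{align*}
L_k-(1+\sigma c_k)V_k
&\ge c_k\big[(\lambda-\sigma\kappa)\hat\delta_k-\lambda(\lambda+\sigma)D(x_k)\big]\\
&\ge c_k\hat\delta_k\Big[\lambda-\sigma\kappa-\frac{\lambda(\lambda+\sigma)}{\mu}\Big].
\end{align*}
As $\kappa\le3/2$, the last bracket is at least
$\mu(\frac12-\frac3{16}-\frac5{16})=0$.
\end{proof}

Define
\[
\Pi_k=\prod_{j=0}^{k-1}\frac{1+\mu c_{j+1}/8}{1+\mu\zeta_jc_j/8}.
\]

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass:global}, consider Algorithm~\ref{alg:main} with any rule.
For every almost surely finite stopping time $T$, and in particular for every fixed
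number of iterations,
\[
\Exp\big[e^{\Lambda_T(\mu)/9}\,\delta_T\big]\le\Exp[\Pi_T\,\delta_T]\le\tfrac32\,\delta_0 .
\]
Moreover, for every $\rho\in(0,1)$, with probability at least $1-\rho$,
\[
\delta_k\le\frac{3\delta_0}{2\rho}\,e^{-\Lambda_k(\mu)/9}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
With $\lambda=\mu/2$ and $\sigma=\mu/8$, let
\begin{equation}\label{eq:G}
G_k=\frac{\Pi_kL_k}{\kappa(1+\sigma c_k)} .
\end{equation}
This process has three properties.
\begin{enumerate}
\item[(a)] $G_k\ge\Pi_k\delta_k$, because $\lambda\ge\sigma\kappa$.
\item[(b)] If~\eqref{eq:eb} holds at $x_0$, then
$G_0\le\delta_0+\lambda D(x_0)\le\frac32\delta_0$.
\item[(c)] $\Exp_k[G_{k+1}]\le G_k$ on the event that~\eqref{eq:eb} holds at $x_k$.
This follows from~\eqref{eq:contraction}, since $\Pi_{k+1}$ and $c_{k+1}$ are
$\cF_k$-measurable.
\end{enumerate}
Under Assumption~\ref{ass:global}, $(G_k)$ is therefore a nonnegative
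supermartingale. Both assertions follow once we show that
$\Pi_k\ge e^{\Lambda_k(\mu)/9}$. Use $\ln(b/a)\ge(b-a)/b$, together with
$c_{j+1}-\zeta_jc_j=p^2/\theta_j$ and $c_{j+1}\le p^2/\theta_j^2$:
\[
\ln\frac{1+\sigma c_{j+1}}{1+\sigma\zeta_jc_j}
\ge\frac{\sigma p^2/\theta_j}{1+\sigma p^2/\theta_j^2}
=\Big(\frac{8\theta_j}{\mu p^2}+\frac1{\theta_j}\Big)^{-1}
\ge\frac19\min\Big(\theta_j,\frac{\mu p^2}{\theta_j}\Big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:hard}
Under Assumption~\ref{ass:global}, every hard rule satisfies
\begin{equation}\label{eq:hard}
\Exp\Big[\delta_{N_r}\prod_{j=0}^{r-1}\Big(1+\frac{\mu C(K_j)}{8}\Big)\Big]\le\tfrac32\,\delta_0,\qquad r\ge0 .
\end{equation}
If all periods are at most $K_{\max}$, then
\[
\Exp[\delta_k]\le\tfrac32\,\delta_0\exp\Big(-\frac k9\min\Big(\mu p,\frac{p}{1+pK_{\max}}\Big)\Big).
\]
\end{corollary}

\begin{proof}
The time $N_r$ is a stopping time, and the factors of $\Pi_{N_r}$ telescope within
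each run. This gives~\eqref{eq:hard}. For the second assertion,
Lemma~\ref{l:param} shows that $p/(1+pK_{\max})\le\theta_j\le p$ for all $j$.
\end{proof}

Thus any restart test, combined with a cap on the period, gives a linearly
convergent method. If the periods are all of order $1/(p\sqrt\mu)$, then
\eqref{eq:CK} and~\eqref{eq:hard} give the accelerated complexity
$O\big(\ln(\delta_0/\epsilon)/(p\sqrt\mu)\big)$, however the exact restart times are
chosen. All the factors in~\eqref{eq:hard} are at least $1$. One can therefore
insert runs governed by a heuristic between the runs of a prescribed schedule, and
the guarantee for the prescribed runs is unaffected.

\begin{remark}
For a constant period $K$, the factor $1+\mu C(K)/8$ should be compared with the
factor $\big(1+\mu(1-p+C(K))/2\big)/\big(1+\mu(1-p)\big)$ of
\cite[Theorem~1]{FQ18}. For long periods our constant is worse by a factor of about
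four. In exchange, \eqref{eq:hard} needs neither strong convexity nor a unique
minimizer, it is a contraction for every $K\ge1$, and it allows random periods.
\end{remark}

\subsection{A matching lower bound for any rule}

The exponent $\Lambda_k(\mu)$ cannot be improved by more than a constant factor for
any rule, even on strongly convex problems.

\begin{theorem}\label{th:lower}
Let $\mu\le1/16$, let $f(x)=\frac\mu2\norm{x}_v^2$, and let $\psi$ be the indicator
function of $\R^n_+$. Then Assumptions~\ref{ass:eso} and~\ref{ass:global} hold. For
every $x_0\in\R^n_+$, every rule and every $k\ge0$,
\[
\Exp\big[e^{20\Lambda_k(\mu)}\,\delta_k\big]\ge\delta_0 .
\]
\end{theorem}

\begin{proof}
The two assumptions are immediate. We construct a submartingale for each
coordinate. Fix a coordinate and omit its index.

\emph{Step 1: Order of the iterates.}
We claim that $0\le z_k\le x_k\le x_0$. If this holds at step $k$, then
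$0\le\tilde z_k\le y_k\le x_k$ and $\bar z_{k+1}=\max(0,\tilde z_k-\alpha_k\mu y_k)$.
So
\begin{equation}\label{eq:order}
-\alpha_k\mu x_k\le d_k\le0,\qquad 0\le x_k-\bar z_{k+1}\le x_k .
\end{equation}
It follows that $z_{k+1}\ge0$ and $x_{k+1}\le x_k$, and~\eqref{eq:gap} gives
$z_{k+1}\le x_{k+1}$.

\emph{Step 2: A one-iteration inequality.}
Let
\[
\varphi_k=2z_k+(4\mu c_k-1)x_k,\qquad
\tilde\varphi_k=2\tilde z_k+(4\mu\zeta_kc_k-1)x_k .
\]
By Step~1, $\varphi_k\le(1+4\mu c_k)x_k$. Therefore
\begin{equation}\label{eq:low1}
\tilde\varphi_k=\zeta_k\varphi_k+(1-\zeta_k)x_k\ge\frac{1+4\mu\zeta_kc_k}{1+4\mu c_k}\,\varphi_k .
\end{equation}
By~\eqref{eq:moments}, $\Exp_k[z_{k+1}]=\tilde z_k+pd_k$ and
$\Exp_k[x_{k+1}]=x_k-\theta_k(x_k-\bar z_{k+1})$. With~\eqref{eq:order}, this gives
\[
\Exp_k[\varphi_{k+1}]\ge\tilde\varphi_k+2\mu p\alpha_kx_k-\theta_k(4\mu c_{k+1}-1)(x_k-\bar z_{k+1}).
\]
If $4\mu c_{k+1}\le1$, the right-hand side is at least $\tilde\varphi_k$. In this case
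we set $\eta_k=1$. Otherwise $\alpha_k^2\ge c_{k+1}>4$, so $\theta_k<1/2$, and
\[
(4\mu c_{k+1}-1)(x_k-\bar z_{k+1})\le(4\mu c_{k+1}-1)x_k\le\tilde\varphi_k+4\mu p\alpha_kx_k .
\]
In this case we set $\eta_k=1-\theta_k$. In both cases,
\begin{equation}\label{eq:low2}
\Exp_k[\varphi_{k+1}]\ge\eta_k\tilde\varphi_k .
\end{equation}

\emph{Step 3: The submartingale.}
The weights
\[
W_k=\prod_{j=0}^{k-1}\frac{1+4\mu c_{j+1}}{\eta_j(1+4\mu\zeta_jc_j)}
\]
are positive and the same for all coordinates, and $W_{k+1}$ is $\cF_k$-measurable.
By~\eqref{eq:low1} and~\eqref{eq:low2}, $W_k\varphi_k/(1+4\mu c_k)$ is a
submartingale; it is bounded for each $k$. It starts at $x_0$ and is at most
$W_kx_k$. Hence $\Exp[W_kx_k]\ge x_0\ge0$, and Jensen's inequality gives
$\Exp[W_k^2x_k^2]\ge x_0^2$. Summing over the coordinates with weights $\mu v_i/2$,
we get $\Exp[W_k^2\delta_k]\ge\delta_0$.

\emph{Step 4: Bound on the weights.}
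Let $r_j=\theta_j\min(1,\mu\alpha_j^2)$, which is the $j$th term of
$\Lambda_k(\mu)$. We have
\[
\ln\frac{1+4\mu c_{j+1}}{1+4\mu\zeta_jc_j}\le\frac{4\mu\theta_j\alpha_j^2}{1+4\mu\zeta_jc_j}\le4r_j .
\]
The last inequality is clear if $\mu\alpha_j^2\le1$. Otherwise $\alpha_j^2>16$ and
$\theta_j<1/4$, and it follows from
$\zeta_jc_j=(1-\theta_j)\alpha_j^2-(1-p)\ge\alpha_j^2/4$. Next, if $\eta_j<1$, then
$4\mu\alpha_j^2>1$ and $\theta_j<1/2$, so $-\ln\eta_j\le\frac32\theta_j\le6r_j$. We
conclude that $\ln W_k\le10\Lambda_k(\mu)$.
\end{proof}

\begin{remark}
If the sequence $(\zeta_k)$ is fixed in advance and $\mu\le1/16$, the worst value of
$\Exp[\delta_k]/\delta_0$ under Assumption~\ref{ass:global} lies between
$e^{-20\Lambda_k(\mu)}$ and $\frac32e^{-\Lambda_k(\mu)/9}$. Each term of
$\Lambda_k(\mu)$ is at most $p\sqrt\mu$, with equality at $\theta_j=p\sqrt\mu$. So the
exponent has the accelerated order $kp\sqrt\mu$ exactly when a constant fraction of
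the iterations have $\theta_j$ of order $p\sqrt\mu$.
\end{remark}

\section{Local error bound}\label{sec:local}

We now assume only Assumption~\ref{ass:local}. The iterates may visit points
where~\eqref{eq:eb} fails. We show that these excursions do not affect the almost
sure rate, that they can destroy the rate in expectation, and that the safeguard
of~\cite{FQ18} restores a contraction for every choice of periods.

\subsection{Almost sure rate without the safeguard}

\begin{theorem}\label{th:local}
Under Assumption~\ref{ass:local}, consider Algorithm~\ref{alg:main} with any rule.
\begin{enumerate}
\item[(i)] For every $\rho\in(0,1/2)$, with probability at least $1-2\rho$,
\[
\delta_k\le\frac{3\delta_0}{2\rho}\,e^{-\Lambda_k(\rho\mu)/9}\qquad\text{for all }k\ge0 .
\]
\item[(ii)] Let $\mu'\in(0,1]$ be such that~\eqref{eq:eb} holds with constant $\mu'$
on $\{x:\delta(x)\le\epsilon\}$ for some $\epsilon>0$; one may take $\mu'=\mu$. Then,
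almost surely, $\sup_ke^{\Lambda_k(\mu')/9}\delta_k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T$ be the first $k$ such that $\delta_k>\delta_0/\rho$. By
Corollary~\ref{cor:noblow}, $\Prob(T<\infty)\le\rho$. Define $G_k$ by~\eqref{eq:G}
with $\rho\mu$ in place of $\mu$. By~\eqref{eq:extend} and property~(c),
$(G_{\min(k,T)})$ is a nonnegative supermartingale. By~(b) and Ville's inequality,
it stays below $3\delta_0/(2\rho)$ with probability at least $1-\rho$. We conclude
by~(a).

(ii) By Lemma~\ref{l:param}, $\theta_j\ge p/(1+pj)$. Hence
$\Lambda_k(\rho\mu)\ge\rho\mu\sum_{j<k}\theta_j\to\infty$. Since $\rho$ is arbitrary
in~(i), $\delta_k\to0$ almost surely. Now define $G_k$ with $\mu'$ in place of $\mu$,
and let $T_m$ be the first $k\ge m$ such that $\delta_k>\epsilon$. Conditionally on
$\cF_m$, the process $(G_{\min(k,T_m)})_{k\ge m}$ is a nonnegative supermartingale,
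so it is almost surely bounded. Almost surely $T_m=\infty$ for some $m$, and
then $\sup_kG_k<\infty$.
\end{proof}

\subsection{No linear rate in expectation without the safeguard}

With bounded periods, Theorem~\ref{th:local} gives linear convergence on almost every
sample path. The expectation can nevertheless be dominated by rare paths. In the
example below, an unlucky run doubles the distance to the solution, while the return
takes place at bounded speed.

\begin{theorem}\label{th:lasso}
Let $n=3$, sample one coordinate uniformly, and take $v=(1,1,1)$,
\[
F(x)=\tfrac12(x^1+x^2)^2+\tfrac12(x^3)^2+\norm{x}_1,\qquad x_0=(100,0,0),
\]
with $\psi=\norm{\cdot}_1$. Then Assumptions~\ref{ass:eso} and~\ref{ass:local} hold.
Consider a hard rule with deterministic periods $K_r\ge175$. If $N\ge2$,
$m=\lceil2\log_2N\rceil$ and $N_m\le N$, then
\[
\Exp[\delta_N]\ge3^{-N_m}.
\]
In particular, for a constant period $K\ge175$ we have
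$\Exp[\delta_N]\ge3^{-K}N^{-4K}$ for all large $N$.
\end{theorem}

\begin{proof}
The coordinatewise Lipschitz constants equal $1$, and $\cX^*=\{0\}$. If
$\delta(x)\le\delta_0$, then $\delta(x)\ge\norm{x}_1\ge\norm{x}_v^2/\delta_0$. So both
assumptions hold.

\emph{Step 1: A run that doubles the first coordinate.}
Consider a run of length $K\ge175$ started at $(\xi,0,0)$ with $|\xi|\ge2$, and number
its iterations from $0$. Suppose that coordinate $1$ is drawn at iteration $42$, and
coordinate $3$ at every other iteration. The second and third coordinates stay at
$0$, and nothing moves before iteration $42$. Since $p=1/3$, Lemma~\ref{l:param}
gives $8\le\alpha_{42}\le15$ and $\alpha_{K-1}\ge30$.

At iteration $42$, the first coordinate of $z$ becomes the soft thresholding $\xi'$
of $(1-\alpha_{42})\xi$ at level $\alpha_{42}$. Thus
\[
|\xi'|\ge(\alpha_{42}-1)|\xi|-\alpha_{42}\ge(\alpha_{42}/2-1)|\xi|\ge3|\xi| .
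\]
Afterwards $z$ is constant, and $z-x$ is multiplied by $1-\theta_j$ at iteration $j$.
So the run ends with first coordinate $(1-t)\xi'+t\xi$, where
\[
0\le t=\Big(1-\frac1{\alpha_{42}}\Big)\prod_{j=43}^{K-1}(1-\theta_j)
\le\frac{\alpha_{42}^2}{\alpha_{K-1}^2}\le\frac14 .
\]
Its absolute value is at least $(\frac94-\frac14)|\xi|=2|\xi|$.

Let $\mathcal E$ be the event that the first $m$ runs are all of this form. Then
$\Prob(\mathcal E)=3^{-N_m}$. On $\mathcal E$ we have $x_{N_m}=(\xi_m,0,0)$ for a
deterministic $\xi_m$ with $|\xi_m|\ge100\cdot2^m\ge100N^2$.

\emph{Step 2: The return is slow.}
Let $\ell(x)=x^1-x^2$. We have $\nabla_1f=\nabla_2f$, and soft thresholding at level
$\alpha_k$ moves a number by at most $\alpha_k$. Hence $|\ell(d_k)|\le2\alpha_k$.
By~\eqref{eq:moments},
\[
\Exp_k[\ell(z_{k+1})]=\ell(\tilde z_k)+p\,\ell(d_k),\qquad
\Exp_k[\ell(x_{k+1})]=\ell(y_k)+\theta_k\,\ell(d_k).
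\]
For $k\ge N_m$, let
\[
b_k=\max\big(|\Exp[\ell(x_k)\mid\mathcal E]-\xi_m|,\ |\Exp[\ell(\tilde z_k)\mid\mathcal E]-\xi_m|\big).
\]
Then $b_{N_m}=0$. The point $y_k$ is a convex combination of $x_k$ and $\tilde z_k$,
and $\tilde z_{k+1}$ is a convex combination of $x_{k+1}$ and $z_{k+1}$. All the
weights are deterministic, so $b_{k+1}\le b_k+2p\alpha_k$. For $k<N$ we have
$2p\alpha_k\le\frac23(1+k/3)\le N$, and therefore $b_N\le N^2$. Finally
$\delta(x)\ge|\ell(x)|$, which gives $\Exp[\delta_N\mid\mathcal E]\ge99N^2\ge1$.

For a constant period, $N_m\le K(2\log_2N+1)$, and $2\log_23<4$.
\end{proof}

\begin{remark}
Here $\delta_0=5100$, and the point $(2550,-2550,0)$ shows that $\mu\le1/1275$. The
periods prescribed in~\cite[Corollary~1]{FQ18} therefore exceed $175$, and that
corollary becomes false if the safeguard is removed. For the variable schedule
of~\cite[Section~4]{FQ18} with $K_0\ge175$, we have $N_m=O(K_0m\log m)$. Without the
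safeguard, its expected error is at least $\exp(-O(K_0\log N\log\log N))$.
\end{remark}

\subsection{Contraction for any stopping time with the safeguard}

Algorithm~\ref{alg:safe} is Algorithm~3 of~\cite{FQ18}, except that the periods may
depend on the run.

\begin{algorithm}
\begin{algorithmic}
\STATE Set $\tilde x_0=x_0$.
\FOR{$r\ge0$}
\STATE Run APPROX from $\tilde x_r$ up to an almost surely finite stopping time
$K_r\ge1$. Let $\bar x_{r+1}$ be the last iterate.
\STATE Set $\tilde x_{r+1}=\bar x_{r+1}$ if $F(\bar x_{r+1})\le F(\tilde x_r)$, and
$\tilde x_{r+1}=\tilde x_r$ otherwise.
\ENDFOR
\end{algorithmic}
\caption{APPROX with safeguarded restarts at stopping times}\label{alg:safe}
\end{algorithm}

Lemma~\ref{l:contraction} does not suffice here, because discarding a run may
increase the distance to $\cX^*$. We need a contraction in terms of function values
alone. The following one uses the error bound only at the starting point.

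\begin{proposition}\label{prop:sqrt}
Suppose that~\eqref{eq:eb} holds at $x_0$. For every almost surely finite stopping
time $T$, the iterates of APPROX satisfy
\[
\Exp\Big[\sqrt{\big(1+\mu C(T)/22\big)\,\delta_T}\Big]\le\sqrt{\delta_0}.
\]
\end{proposition}

\begin{proof}
Here $\zeta_k=1$ and $c_k=C(k)$ for all $k$.

\emph{Step 1: The dissipation $R_k$ pays for the displacement.}
Fix $q\in\R^n$. By~\eqref{eq:moments},
\[
\Exp_k\big[\norm{x_{k+1}-q}_v^2\big]
=\norm{x_k-q+\theta_k(e_k+d_k)}_v^2+\frac{p(1-p)}{\alpha_k^2}\norm{d_k}_v^2 .
\]
Apply the triangle inequality and~\eqref{eq:cs} with $s=1+c_k$ and $t=p\alpha_k$, and
note that $1+c_{k+1}\ge\alpha_k$. This yields
\begin{align*}
\frac{\Exp_k[\norm{x_{k+1}-q}_v^2]}{8(1+c_{k+1})}
&\le\frac{\norm{x_k-q}_v^2}{8(1+c_k)}
+\frac{p}{8\alpha_k^3}\Big(\norm{e_k+d_k}_v^2+(1-p)\norm{d_k}_v^2\Big)\\
&\le\frac{\norm{x_k-q}_v^2}{8(1+c_k)}+R_k .
\end{align*}

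\emph{Step 2: A supermartingale.}
Let $x_*$ be the projection of $x_0$ onto $\cX^*$. Put $\lambda=\mu/10$,
$\kappa=1+\lambda(1-p)$ and $q=x_0+4\lambda(x_0-x_*)$. Add the inequality of Step~1,
inequality~\eqref{eq:energy}, and $\lambda\alpha_k^2$ times~\eqref{eq:basic} with
$u=x_*$. We find that
\[
M_k=(\kappa+\lambda c_k)\hat\delta_k+Q_k+\frac{\norm{x_k-q}_v^2}{8(1+c_k)}
+\frac\lambda2\norm{z_k-x_*}_v^2
\]
is a nonnegative supermartingale, with $M_0=\kappa\delta_0+\lambda(1+4\lambda)D(x_0)$.
By the triangle inequality and~\eqref{eq:cs}, the last three terms of $M_k$ add up to
at least
\[
\frac{\norm{q-x_*}_v^2}{2(4+5c_k+1/\lambda)}
=\frac{\lambda(1+4\lambda)^2D(x_0)}{1+4\lambda+5\lambda c_k}
\ge\lambda(1+4\lambda)D(x_0)-5\lambda D(x_0)\frac{\lambda c_k}{1+\lambda c_k},
\]
where we used $\lambda\le1$. By~\eqref{eq:eb}, $5\lambda D(x_0)\le\delta_0/2$. Hence
$\Exp[M_T]\le M_0$ implies
\[
\Exp[(\kappa+\lambda c_T)\delta_T]\le\kappa\delta_0
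+\frac{\delta_0}{2}\,\Exp\Big[\frac{\lambda c_T}{1+\lambda c_T}\Big].
\]

\emph{Step 3: Taking square roots.}
Let $\gamma=\lambda/\kappa$, so that $\mu/11\le\gamma\le\lambda$. Divide by
$\kappa\delta_0$ and use $1+\lambda c_T\ge1+\gamma c_T$. After rearranging,
\[
\Exp\Big[(1+\gamma c_T)\frac{\delta_T}{\delta_0}+\frac{1+\gamma c_T/2}{1+\gamma c_T}\Big]\le2 .
\]
The inequality $a+b\ge2\sqrt{ab}$ completes the proof.
\end{proof}

\begin{theorem}\label{th:safe}
Under Assumption~\ref{ass:local}, the iterates of Algorithm~\ref{alg:safe} satisfy
\[
\Exp\bigg[\Big(\delta(\tilde x_r)\prod_{j=0}^{r-1}\Big(1+\frac{\mu C(K_j)}{22}\Big)\Big)^{1/2}\bigg]
\le\sqrt{\delta_0}.
\]
If all periods are at least $K$, for any integer $K\ge1$, then
\[
\Exp[\delta(\tilde x_r)]\le\Big(1+\frac{\mu C(K)}{22}\Big)^{-r/2}\delta_0 .
\]
\end{theorem}

\begin{proof}
The safeguard ensures that $\delta(\tilde x_r)\le\delta_0$, so~\eqref{eq:eb} holds at
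$\tilde x_r$. If $\delta(\tilde x_r)=0$, then $\delta(\tilde x_{r+1})=0$. Otherwise,
apply Proposition~\ref{prop:sqrt} conditionally on the past at the start of run $r$,
and use $\delta(\tilde x_{r+1})\le\delta(\bar x_{r+1})$. This shows that the random
variable in the first display is a supermartingale in $r$. The second assertion
follows from $\delta(\tilde x_r)\le\sqrt{\delta_0\,\delta(\tilde x_r)}$.
\end{proof}

Table~\ref{tab:summary} collects the results for hard rules with bounded periods.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Error bound & Safeguard & Linear convergence & Result\\
\hline
global & no & in expectation and almost surely & Theorem~\ref{th:upper}, Corollary~\ref{cor:hard}\\
local & no & almost surely & Theorem~\ref{th:local}\\
local & no & may fail in expectation & Theorem~\ref{th:lasso}\\
local & yes & in expectation & Theorem~\ref{th:safe}\\
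\hline
\end{tabular}
\caption{APPROX restarted with bounded, possibly data-dependent, periods.}
\label{tab:summary}
\end{table}

\section{Extension to two other randomized accelerated methods}\label{sec:ext}

\subsection{APCG with a wrong strong convexity estimate}

Let $\hat\mu>0$ and $\theta=p\sqrt{\hat\mu}$. An iteration of APCG with constant
coefficients~\cite{LLX15} computes
\[
y_k=\frac{x_k+\theta z_k}{1+\theta},\qquad\tilde z_k=(1-\theta)z_k+\theta y_k .
\]
It then obtains $z_{k+1}$ and $x_{k+1}$ as in Algorithm~\ref{alg:main}, with
$\alpha_k=1/\sqrt{\hat\mu}$. In~\cite{LLX15}, $p=1/n$, and the analysis requires $f$ to
be strongly convex with parameter at least $\hat\mu$.

\begin{theorem}\label{th:apcg}
Let $\hat\mu\in(0,1/2]$ and
$\omega=\frac{p}{34}\min\big(\sqrt{\hat\mu},\,\mu/\sqrt{\hat\mu}\big)$, and run APCG
from $z_0=x_0$. Under Assumption~\ref{ass:global},
\[
\Exp[\delta_k]\le\tfrac32(1-\omega)^k\delta_0 .
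\]
Under Assumption~\ref{ass:local}, $\sup_k(1-\omega)^{-k}\delta_k<\infty$ almost surely.
\end{theorem}

\begin{proof}
With $\zeta=1/(1+\theta)$, we have $\tilde z_k=x_k+\zeta(z_k-x_k)$ and
$y_k=(1-\theta)x_k+\theta\tilde z_k$. So the vector updates are those of
Algorithm~\ref{alg:main}. Put $c_k=c=1/\hat\mu-1+p$ for all $k\ge0$. The
relations~\eqref{eq:P} hold, since $1-\theta\le\zeta\le1$. The proofs of
Propositions~\ref{prop:basic} and~\ref{prop:energy}, Corollary~\ref{cor:noblow} and
Lemma~\ref{l:contraction} use no property of the parameters other than~\eqref{eq:P},
$c_0\ge0$ and $\alpha_k=p/\theta_k\ge1$. These results therefore apply.

Let $\lambda=\mu/2$ and $\sigma=\mu/8$. As $c\ge1/(2\hat\mu)$,
\[
1-\frac{1+\sigma\zeta c}{1+\sigma c}=\frac{\theta}{1+\theta}\cdot\frac{\sigma c}{1+\sigma c}
\ge\frac\theta2\cdot\frac{\mu}{16\hat\mu+\mu}\ge\omega .
\]
Hence $G_k=(1-\omega)^{-k}L_k/(\kappa+\lambda c)$ has properties (a), (b) and~(c) from
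the proof of Theorem~\ref{th:upper}, with $(1-\omega)^{-k}$ in place of $\Pi_k$. This
proves the first assertion. The second follows from these properties by the
stopping argument of Theorem~\ref{th:local}.
\end{proof}

\subsection{A variance reduced method}

In this subsection $\psi$ need not be separable, and $f=\frac1m\sum_{j=1}^mf_j$, where
each $f_j$ is convex with $L$-Lipschitz gradient for the Euclidean norm
$\norm{\cdot}$. We consider a loopless accelerated method of the type studied
in~\cite{Li21}. Fix $p\in(0,1/2]$, and set $z_0=x_0$ and $c_0=0$. Define $\tilde z_k$,
$\theta_k$, $\alpha_k$ and $c_{k+1}$ as in Algorithm~\ref{alg:main}, and let
$\beta_k=1/(2\alpha_k)$. Draw $j$ uniformly and compute
\begin{align*}
y_k&=(1-\beta_k)x_k+\beta_k\tilde z_k,\qquad
g_k=\nabla f(x_k)+\nabla f_j(y_k)-\nabla f_j(x_k),\\
z_{k+1}&=\arg\min_z\Big\{\ve{g_k}{z}+\tfrac32L\beta_k\norm{z-\tilde z_k}^2+\psi(z)\Big\}.
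\end{align*}
Independently, with probability $2p$, set $x_{k+1}=(1-\beta_k)x_k+\beta_kz_{k+1}$.
Otherwise set $x_{k+1}=x_k$. Both draws are independent of $\cF_k$. For $p=1/(2m)$,
an iteration costs at most three component gradients on average.

\begin{theorem}\label{th:svrg}
Suppose that Assumption~\ref{ass:global} holds for the norm
$\norm{\cdot}_v^2=\frac32Lp\norm{\cdot}^2$. Consider any rule such that $\zeta_k=1$
whenever $c_k<1$, for instance a hard rule whose periods are at least $1/p$. Then,
for every almost surely finite stopping time $T$,
\[
\Exp\big[e^{\Lambda_T(\mu)/13}\,\delta_T\big]\le\tfrac54\,\delta_0 .
\]
\end{theorem}

\begin{proof}
We check in the appendix that~\eqref{eq:basic} holds with $\hat\delta_k=\delta_k$.
Redefine $Q_k=\norm{z_k-x_k}_v^2/(2(1-p+c_k))$. We have
$\norm{z_{k+1}-x_{k+1}}_v\le\norm{z_{k+1}-x_k}_v$ and
$\zeta_k(1-p+c_k)\le\alpha_k^2$. So~\eqref{eq:basic} with $u=x_k$ gives
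\[
\Exp_k[\delta_{k+1}+Q_{k+1}]\le\delta_k+\zeta_kQ_k ,
\]
and~\eqref{eq:mixture} follows as before.

Let $\lambda=\mu/4$ and $\sigma=\mu/12$, so that $\kappa\le5/4$. If $\zeta_k<1$, then
$1-p+c_k\le2c_k$, so~\eqref{eq:transfer} holds with $2c_k$ in place of $c_k$. Hence
\[
L_k-(1+\sigma c_k)V_k\ge c_k\delta_k\Big[\lambda-\sigma\kappa-\frac{\lambda(2\lambda+\sigma)}{\mu}\Big]
\ge\mu c_k\delta_k\Big(\frac14-\frac5{48}-\frac7{48}\Big)=0 .
\]
Thus~\eqref{eq:contraction} holds for all $k$; when $\zeta_k=1$ it is
simply~\eqref{eq:mixture}. The proof of Theorem~\ref{th:upper} now applies with $12$
in place of $8$ and with $G_0\le\frac54\delta_0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:svrg} provides the extension discussed in~\cite[Remark~6]{FQ18} for
this particular method. It does not cover the two-loop methods considered there,
such as Katyusha~\cite{AZ17}.
\end{remark}

\appendix

\section{Proofs of Lemma~\ref{l:param} and of the one-iteration inequality}

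\begin{proof}[Proof of Lemma~\ref{l:param}]
The map $\theta\mapsto p^2(1-\theta)/\theta^2$ decreases from $+\infty$ to $1-p$ on
$(0,p]$. So $\theta_k$ is well defined, $\alpha_k\ge1$ and $\alpha_0=1$. The defining
equation reads
\[
(1-\theta_k)\alpha_k^2=\alpha_k^2-p\alpha_k=1-p+\zeta_kc_k ,
\]
which gives the first two relations of~\eqref{eq:P}. It also gives
$\alpha_k^2-1=\zeta_kc_k+p(\alpha_k-1)\ge\zeta_kc_k$. The third relation follows,
since $c_k\ge\alpha_{k-1}^2-1$.

For $k\ge1$ we have $\alpha_k^2-p\alpha_k\le1-p+c_k=\alpha_{k-1}^2$, with equality if
$\zeta_k=1$. The remaining claims follow from
$(\alpha_k-p)^2\le\alpha_k^2-p\alpha_k\le(\alpha_k-p/2)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
As in~\cite{FR15,LLX15}, we replace $\psi(x_k)$ by an upper bound that comes from
writing $x_k$ as a convex combination. Two points are enough for this purpose.

\emph{Step 1: The convex combination.}
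We construct $w_k\in\dom\psi$, starting from $w_0=x_0$, such that
\begin{equation}\label{eq:w}
x_k=\Big(1-\frac1{\alpha_{k-1}}\Big)w_k+\frac1{\alpha_{k-1}}z_k .
\end{equation}
We then set
\[
\hat\psi_k=\Big(1-\frac1{\alpha_{k-1}}\Big)\psi(w_k)+\frac1{\alpha_{k-1}}\psi(z_k)\ge\psi(x_k),
\qquad\hat\delta_k=f(x_k)+\hat\psi_k-F^* .
\]
Suppose that~\eqref{eq:w} holds with $w_k,z_k\in\dom\psi$. Then
$z_k-x_k=(\alpha_{k-1}-1)(x_k-w_k)$. We also have
$\zeta_k(\alpha_{k-1}-1)\le\alpha_k-1$. This is clear if $\alpha_k\ge\alpha_{k-1}$, and
otherwise it follows by dividing the third relation of~\eqref{eq:P} by
$\alpha_{k-1}+1$. So there is $t_k\in[0,1]$ with
\[
(\alpha_k-1)t_k=(1-p)\zeta_k(\alpha_{k-1}-1);
\]
we take $t_k=0$ if $\alpha_k=1$. The $\cF_k$-measurable point
$w_{k+1}=x_k+t_k(w_k-x_k)$ satisfies
\begin{equation}\label{eq:bary}
\Big(1-\frac1{\alpha_k}\Big)w_{k+1}+\frac{1-p}{\alpha_k}\tilde z_k=(1-\theta_k)x_k .
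\end{equation}
Adding $\theta_k\tilde z_k+(z_{k+1}-\tilde z_k)/\alpha_k$ to both sides
gives~\eqref{eq:w} at step $k+1$. Both $w_{k+1}$ and $\tilde z_k$ lie on the segment
$[w_k,z_k]\subset\dom\psi$, and $z_{k+1}\in\dom\psi$ by separability.

\emph{Step 2: The nonsmooth term.}
On $[w_k,z_k]$, the function $\psi$ lies below its chord, which is affine and takes
the value $\hat\psi_k$ at $x_k$. The two weights on the left of~\eqref{eq:bary} are
nonnegative and add up to $1-\theta_k$. Hence
\[
\Big(1-\frac1{\alpha_k}\Big)\psi(w_{k+1})+\frac{1-p}{\alpha_k}\psi(\tilde z_k)\le(1-\theta_k)\hat\psi_k .
\]
By separability, $\Exp_k[\psi(z_{k+1})]=(1-p)\psi(\tilde z_k)+p\,\psi(\bar z_{k+1})$.
Therefore
\begin{equation}\label{eq:psi}
\Exp_k[\hat\psi_{k+1}]\le(1-\theta_k)\hat\psi_k+\theta_k\psi(\bar z_{k+1}).
\end{equation}

\emph{Step 3: The smooth term.}
Assumption~\ref{ass:eso} with $h=d_k/\alpha_k$ gives
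\begin{equation}\label{eq:f}
\Exp_k[f(x_{k+1})]\le f(y_k)+\theta_k\Big(\ve{\nabla f(y_k)}{d_k}+\frac{\norm{d_k}_v^2}{2\alpha_k}\Big).
\end{equation}
The point $\bar z_{k+1}$ minimizes a function that is $1/\alpha_k$-strongly convex for
$\norm{\cdot}_v$, so
\begin{multline*}
\ve{\nabla f(y_k)}{d_k}+\frac{\norm{d_k}_v^2}{2\alpha_k}+\psi(\bar z_{k+1})\\
\le\ve{\nabla f(y_k)}{u-\tilde z_k}+\psi(u)
+\frac{\norm{\tilde z_k-u}_v^2-\norm{\bar z_{k+1}-u}_v^2}{2\alpha_k}.
\end{multline*}
Since $y_k+\theta_k(u-\tilde z_k)=(1-\theta_k)x_k+\theta_ku$, the convexity of $f$ gives
\[
f(y_k)+\theta_k\ve{\nabla f(y_k)}{u-\tilde z_k}\le(1-\theta_k)f(x_k)+\theta_kf(u).
\]
Finally,
\[
p\big(\norm{\tilde z_k-u}_v^2-\norm{\bar z_{k+1}-u}_v^2\big)
=\norm{\tilde z_k-u}_v^2-\Exp_k\big[\norm{z_{k+1}-u}_v^2\big].
\]
Adding~\eqref{eq:psi} and~\eqref{eq:f} and inserting the last three relations
proves~\eqref{eq:basic}.
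\end{proof}

\begin{proof}[Proof of~\eqref{eq:basic} for the variance reduced method]
Write $\beta=\beta_k\le1/2$ and $x^+=(1-\beta)x_k+\beta z_{k+1}$, and let
$\Delta=f(x_k)-f(y_k)-\ve{\nabla f(y_k)}{x_k-y_k}\ge0$. We have
$\Exp_k[g_k]=\nabla f(y_k)$ and, as in~\cite{AZ17},
\[
\Exp_k\big[\norm{g_k-\nabla f(y_k)}^2\big]
\le\frac1m\sum_{j=1}^m\norm{\nabla f_j(y_k)-\nabla f_j(x_k)}^2\le2L\Delta .
\]
Note that $x^+-y_k=\beta(z_{k+1}-\tilde z_k)$. The smoothness of $f$, Young's
inequality and the convexity of $\psi$ give
\begin{multline*}
F(x^+)\le f(y_k)+\frac{\norm{g_k-\nabla f(y_k)}^2}{4L}+(1-\beta)\psi(x_k)\\
+\beta\Big(\ve{g_k}{z_{k+1}-\tilde z_k}+\tfrac32L\beta\norm{z_{k+1}-\tilde z_k}^2+\psi(z_{k+1})\Big).
\end{multline*}
By the definition of $z_{k+1}$, the last parenthesis is at most
\[
\ve{g_k}{u-\tilde z_k}+\psi(u)+\tfrac32L\beta\big(\norm{\tilde z_k-u}^2-\norm{z_{k+1}-u}^2\big).
\]
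Moreover,
$f(y_k)+\beta\ve{\nabla f(y_k)}{u-\tilde z_k}\le(1-\beta)(f(x_k)-\Delta)+\beta f(u)$.
Since $1-\beta\ge1/2$, the terms in $\Delta$ have a nonpositive sum in expectation,
and we obtain
\[
\Exp_k[F(x^+)]\le(1-\beta)F(x_k)+\beta F(u)
+\tfrac32L\beta^2\big(\norm{\tilde z_k-u}^2-\Exp_k[\norm{z_{k+1}-u}^2]\big).
\]
Multiply by $2p$ and add $(1-2p)F(x_k)$. As $2p\beta=\theta_k$ and
$3Lp\beta^2=\frac32Lp/(2\alpha_k^2)$, the result is~\eqref{eq:basic} with
$\hat\delta_k=\delta_k$.
\end{proof}

\end{document}
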